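\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ebar}{\overline{\mathcal{E}}}
\newcommand{\RBM}{\operatorname{RBM}}
\newcommand{\dist}{\operatorname{dist}}

\title{\textbf{Finite descriptions of two graphical models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract} \noindent
We study restricted Boltzmann machines and mixtures of products with a fixed hidden part and arbitrarily many observed binary variables. We show that a distribution lies in the restricted Boltzmann machine with $m$ hidden variables, or in its closure, exactly when all its diagonal slices of a bounded dimension do. Hence one finite list of polynomial conditions describes the model for every number of observed variables. For the closure, the dimension required is $2^{\Theta(m^2)}$. For mixtures we prove a stability theorem whose constants do not depend on the number of variables. We deduce that one finite list of binomial inequalities describes the mixture model to any prescribed accuracy.
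\end{abstract}

\section{Introduction}

A graphical model with hidden variables is given by a parametrization. To decide whether a distribution belongs to the model, or how far away it is, one wants an implicit description by equations and inequalities. We consider two models for $n$ observed binary variables, whose distributions we write as tensors $p(x)$, $x\in\{0,1\}^n$.
\begin{enumerate}
\item The \emph{mixture of products} $\Mcal_{n,k}$ has a single hidden variable with $k$ states. Its elements are sums of $k$ non-negative rank one tensors.
\item The \emph{restricted Boltzmann machine} $\RBM_{n,m}$ has $m$ binary hidden variables. Its elements are entrywise products of $m$ tensors from $\Mcal_{n,2}$.
\end{enumerate}
In statements about membership we ignore normalization and admit the zero tensor. The first model is closed and the second in general is not \cite[Section 2]{SM}. A bar denotes Euclidean closure.

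Allman, Rhodes, Sturmfels and Zwiernik \cite{ARSZ} described $\Mcal_{n,2}=\RBM_{n,1}$ for all $n$. Seigal and Mont\'ufar \cite{SM} proved that $\Mcal_{3,3}=\overline{\RBM_{3,2}}$ and described this set by quadratic binomial inequalities. With one more observed variable, $\RBM_{4,2}$ is Zariski dense in a hypersurface of degree $110$ \cite{CTY}. This suggests that the descriptions keep getting more complicated as $n$ grows. Our main result is that, for each $m$, they stabilize.

A \emph{diagonal slice} of $p$ of dimension $h$ is a tensor $p\circ\varphi$, where each coordinate of $\varphi\colon\{0,1\}^h\to\{0,1\}^n$ is $0$, $1$, or one of the arguments $z_1,\dots,z_h$. An example is $p(z_1,z_1,0,z_2,z_3,z_2)$. Arguments may go unused. Statistically, we condition on some variables taking fixed values and on others being equal.

\begin{theorem}\label{main}
For every $m$ there is an $h$ such that, for all $n$, a non-negative tensor lies in $\RBM_{n,m}$ if and only if all its diagonal slices of dimension $h$ lie in $\RBM_{h,m}$. The same holds for the closures $\overline{\RBM_{n,m}}$ and $\overline{\RBM_{h,m}}$. One can take $h=2^{O(m)}$ for the model and $h=2^{2m^2+O(m)}$ for its closure.
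\end{theorem}

\begin{corollary}\label{degree}
The sets $\RBM_{n,m}$ and $\overline{\RBM_{n,m}}$ have semi-algebraic descriptions in which the degree of each polynomial, and the number of entries it involves, are bounded in terms of $m$ alone.
\end{corollary}

No genericity or positivity is assumed. The statement about closures holds for any fixed hidden part, including deep Boltzmann machines (Theorem~\ref{general}). Its exponent has the right order.

\begin{theorem}\label{lower}
If $h$ has the property in Theorem~\ref{main} for the closure, then $\log_2 h\geq(1-o(1))m^2$.
\end{theorem}

The closest earlier result is due to Draisma and Kuttler \cite{DK}. They showed by a Noetherianity argument that tensors of bounded border rank are recognized by contractions to boundedly many factors, and are cut out by equations of bounded degree. That argument does not carry over. Closed semi-algebraic sets satisfy no descending chain condition, and summing out an observed variable of an RBM creates interactions between its hidden variables. Positivity can also destroy locality: the non-negative rank of a matrix is not determined by its small submatrices \cite{Moitra}.

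We then turn to distances. Let $\|\cdot\|$ be the sum of the absolute values of the entries, and let $\dist$ be the associated distance. For a partition $\Pi$ of the variables into blocks, a \emph{$\Pi$-product} is a distribution under which the blocks are independent. Let $\Mcal_k(\Pi)$ be the set of mixtures of at most $k$ such distributions, and put
\[
\delta_H(p)=\max_{|\Pi|\leq H}\dist(p,\Mcal_k(\Pi)).
\]

\begin{theorem}\label{stable}
For every $k$ there are $H=O(k^9)$ and $C_k$ such that, for all $n$ and all distributions $p$ of $n$ variables,
\[
\delta_H(p)\ \leq\ \dist(p,\Mcal_{n,k})\ \leq\ C_k\,\delta_H(p)^{1/(4k)} .
\]
\end{theorem}

The same $k$ appears on both sides, and no constant depends on $n$. The case $k=1$ follows from the product test of Harrow and Montanaro \cite{HM}, which our proof uses.

Seigal and Mont\'ufar proposed describing larger models approximately by inequalities alone, and suggested a relaxation by binomial inequalities, studied further in \cite{SSM}. For mixtures, we show that binomial inequalities reach any accuracy, uniformly in $n$. Here a binomial inequality compares two monomials in the entries, with a positive coefficient allowed.

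\begin{theorem}\label{binomial}
For every $k$ and $\varepsilon>0$ there are an $h$ and finitely many finite systems of binomial inequalities in $2^h$ unknowns with the following property. Say that a strictly positive distribution \emph{passes} if each of its diagonal slices of dimension $h$ satisfies one of the systems. Then, for all $n$, every strictly positive distribution in $\Mcal_{n,k}$ passes, and every distribution that passes is within distance $\varepsilon$ of $\Mcal_{n,k}$.
\end{theorem}

Section~\ref{s:split} gives a tool for comparing two decompositions of a tensor. We prove Theorem~\ref{main} and Corollary~\ref{degree} in Section~\ref{s:rbm}, and Theorem~\ref{lower} in Section~\ref{s:threshold}. Sections~\ref{s:distance} and~\ref{s:binomial} contain the proofs of Theorems~\ref{stable} and~\ref{binomial}. Section~\ref{s:outlook} lists what remains open.

\section{Splitting a sum of products}\label{s:split}

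We write $P_B$ for the marginal of $P$ on a set $B$ of variables. For $\Pi$-products $P$ and $Q$, let $d_\tau(P,Q)$ be the number of blocks $B\in\Pi$ with $\|P_B-Q_B\|>\tau$.

Terms that differ on many blocks cannot cancel each other. For exact cancellation this is in the spirit of Kruskal's theorem \cite{Kruskal}, and a sharper statement follows from the splitting theorem of Lovitz and Petrov \cite{LP}. A robust form of Kruskal's theorem is in \cite{BCV}. We need a quantitative statement that does not assume the decomposition is unique.

\begin{lemma}\label{split}
Let $R=\sum_{a=1}^s T_a\otimes P_a$, where the $T_a$ are real vectors of a common length and the $P_a$ are $\Pi$-products. Let $0<\tau\leq1$ and $G\subseteq[s]$. Suppose that $d_\tau(P_a,P_b)\geq s-1$ whenever $a\in G$ and $b\notin G$. Then the partial sum $R_G$ over $G$ satisfies $\|R_G\|\leq(6/\tau)^{s-1}\|R\|$.
\end{lemma}

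\begin{proof}
We use induction on $s$. The claim is clear if $G$ is empty or equals $[s]$. Otherwise choose $a\in G$, $b\notin G$ and a block $B$ with $\|P_{a,B}-P_{b,B}\|>\tau$. Let $g$ be the sign of $P_{a,B}-P_{b,B}$, and let $\alpha,\beta$ be its expectations under $P_{a,B},P_{b,B}$. Put $f=(g-\beta)/(\alpha-\beta)$. Both $|f|$ and $|1-f|$ are at most $2/\tau$.

Consider three linear maps acting on block $B$. Let $F_1$ be contraction with $f$, let $F_2$ be contraction with $1-f$, and let $F_3(X)=X-P_{a,B}\otimes(F_1X+F_2X)$. Since $F_1+F_2$ sums out $B$, their norms are at most $2/\tau$, $2/\tau$ and $2$. The map $F_1$ kills term $b$, while $F_2$ and $F_3$ kill term $a$.

After absorbing what is left of block $B$ into the vectors $T_c$, each $F_iR$ satisfies the hypothesis with $s-1$ terms. Therefore
\[
\|R_G\|\leq\sum_{i=1}^3\|F_iR_G\|\leq(6/\tau)^{s-2}(4/\tau+2)\|R\|\leq(6/\tau)^{s-1}\|R\|. \qedhere
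\]
\end{proof}

\begin{corollary}\label{classes}
Let $R=\sum_{a=1}^s w_aP_a$ be a real combination of $\Pi$-products, and let $0<\tau\leq1$. There are a partition of the terms into classes and a set $E$ of fewer than $s^2$ blocks such that
\begin{enumerate}
\item[(a)] the sum over each class has norm at most $(6/\tau)^{s-1}\|R\|$;
\item[(b)] $\|P_{a,B}-P_{b,B}\|\leq s\tau$ whenever $a,b$ are in one class and $B\notin E$.
\end{enumerate}
If $R=0$, we can arrange that each class sums to zero and that $P_{a,B}=P_{b,B}$ in (b).
\end{corollary}

\begin{proof}
Join $a$ and $b$ when $d_\tau(P_a,P_b)\leq s-2$, and take the connected components as classes. Lemma~\ref{split} gives (a). For (b), take a spanning forest, and let $E$ consist of the blocks counted by $d_\tau$ on its edges. For the last claim, choose $s\tau$ smaller than every non-zero distance $\|P_{a,B}-P_{b,B}\|$.
\end{proof}

\section{The semi-algebraic description of $\boldsymbol{\RBM_{n,m}}$}\label{s:rbm}

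We treat all hidden architectures together. Fix a number $K$ of hidden states, a $d$-dimensional subspace $L\subseteq\RR^K$ containing the constant vectors, and a non-empty set $\Omega\subseteq\RR^K$ with $\Omega+L=\Omega$. Let $\Ecal_n$ consist of the tensors
\begin{equation}\label{model}
p(x)=\sum_{a=1}^K\exp\Big(\omega(a)+\sum_{i=1}^n u_i(a)x_i\Big),\qquad \omega\in\Omega,\quad u_1,\dots,u_n\in L .
\end{equation}
If $L=\Omega=\RR^k$, then $\Ebar_n=\Mcal_{n,k}$. If $L=\Omega$ is the space of affine functions on $\{0,1\}^m$, then $\Ebar_n=\overline{\RBM_{n,m}}$. These are Kronecker product models in the sense of \cite{MM2}. For a deep Boltzmann machine, $a$ ranges over the joint states of all hidden variables, $L$ consists of the affine functions of the first hidden layer, and $\Omega$ consists of the energies of the hidden network.

Substituting into \eqref{model} shows that diagonal slices of tensors in $\Ebar_n$ lie in $\Ebar_h$. We prove the converse.

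\begin{theorem}\label{general}
Let $h=(2K+1)^{2d}(18dK^2+2)$. For all $n$, a tensor lies in $\Ebar_n$ if and only if all its diagonal slices of dimension $h$ lie in $\Ebar_h$.
\end{theorem}

\subsection{The closure of the model}

Let $p\in\Ebar_n$ be a limit of tensors \eqref{model} with parameters $\omega^t,u_i^t$, as $t\to\infty$. The $K$ terms are non-negative, hence bounded. After passing to a subsequence, term $a$ converges to a non-negative tensor $Q_a$ of rank at most one, and each $u_i^t(a)$ converges to some $u_i(a)\in[-\infty,\infty]$. We call $p=\sum_aQ_a$ a \emph{limit decomposition}.

If $Q_a\neq0$, then its $i$th factor is proportional to
\[
(1,0)\ \text{ if } u_i(a)=-\infty,\qquad (0,1)\ \text{ if } u_i(a)=+\infty,\qquad (1,e^{u_i(a)})\ \text{ otherwise.}
\]
Accordingly, we say that $Q_a$ is \emph{low}, \emph{high} or \emph{free} at $i$. The \emph{type} of variable $i$ is the vector in $\{-,+,0\}^K$ recording whether each $u_i(a)$ is $-\infty$, $+\infty$ or finite.

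Coordinate projections of $L$ are closed. This gives a fact that we use repeatedly:
\begin{equation}\label{fact}
\begin{matrix}
\text{if a sequence in $L$ converges on a set $Z$ of coordinates,}\\
\text{then its limit on $Z$ is the restriction of an element of $L$.}
\end{matrix}
\end{equation}

\begin{lemma}\label{types}
At most $(2K+1)^d$ vectors can occur as types.
\end{lemma}

\begin{proof}
Let $Z$ be the set on which $u_i$ is finite. Using a linear right inverse of the restriction $L\to L|_Z$, subtract from $u_i^t$ a bounded sequence in $L$ so that the difference vanishes on $Z$. For large $t$, the sign vector of the difference is the type of $i$.

So every type is a sign vector of $L$, that is, a face of an arrangement of at most $K$ hyperplanes in $\RR^d$. The maximal number of faces satisfies $F(K,d)\leq F(K-1,d)+2F(K-1,d-1)$, with $F(0,d)=F(K,0)=1$. The bound follows by induction.
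\end{proof}

The idea of the next proof is to identify two well-chosen variables, represent the resulting slice, and then separate the two variables again within the model.

\begin{proof}[Proof of Theorem~\ref{general}]
Suppose all diagonal slices of $p\neq0$ of dimension $h$ lie in $\Ebar_h$. If $n\leq h$, then $p$ is a diagonal slice of one of them, and we are done. Let $n>h$. By induction, every diagonal slice of $p$ of dimension $n-1$ lies in $\Ebar_{n-1}$.

\emph{Step 1: choosing two variables.} Take limit decompositions of the slices $x_n=0$ and $x_n=1$. Together they write $p=\sum_bP_b$ as a sum of at most $2K$ non-zero, non-negative rank one tensors. By Lemma~\ref{types}, there is a set $I\subseteq[n-1]$ of at least $18dK^2+2$ variables on which the type is constant in each of the two decompositions. Thus each $P_b$ is low on all of $I$, high on all of $I$, or free on all of $I$.

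For $l\in I$ and free $b$, write the $l$th factor of $P_b$ as a multiple of $(1,e^{\rho_l(b)})$. By \eqref{fact}, the vectors $\rho_l$ span a space of dimension at most $2d$. We successively remove $9K^2$ non-empty subsets from $I$. Each has at most $2d$ elements, and is chosen so that the span of its vectors contains the vectors of all variables not yet removed. At least two variables remain, and we call two of them $i$ and $j$.

\emph{Step 2: comparing two decompositions.} Let $p'$ and $P'_b$ be obtained from $p$ and $P_b$ by substituting $x_i$ for $x_j$. No $P_b'$ is zero, because $i,j\in I$. Since $p'\in\Ebar_{n-1}$, it has a limit decomposition $p'=\sum_aQ_a$, with parameters $\omega^t$ and $u^t_l$ for $l\neq j$.

Apply the exact case of Corollary~\ref{classes}, with singleton blocks, to the at most $3K$ non-zero terms of $\sum_bP'_b-\sum_aQ_a=0$. Each class $\Gamma$ satisfies
\begin{equation}\label{classsum}
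\sum_{b\in\Gamma}P'_b=\sum_{a\in\Gamma}Q_a ,
\end{equation}
and by non-negativity neither sum is empty. As $|E|<9K^2$, one of the sets removed in Step 1 is disjoint from $E$. Call it $B$, and fix $l_0\in B$.

The terms of a class have proportional factors at each $l\in B$. In particular, they are all low, all high or all free at $l_0$, and we name the class accordingly. For a free class $\Gamma$ and $l\in B$, the value $\rho_l(b)=\rho_l(\Gamma)$ is the same for all $b\in\Gamma$, and $u^t_l(a)\to\rho_l(\Gamma)$ for all $a\in\Gamma$.

Write $\rho_j=\sum_{l\in B}\lambda_l\rho_l$. Then $\rho_j$ also has a constant value $\rho_j(\Gamma)$ on each free class. The sequence $\sum_{l\in B}\lambda_lu_l^t-u_{l_0}^t$ lies in $L$ and converges on the states $a$ in free classes. By \eqref{fact}, some $v\in L$ agrees with its limit there. Put $v^t=u^t_{l_0}+v\in L$. Then
\begin{equation}\label{vlimit}
v^t(a)\longrightarrow
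\begin{cases}
-\infty&\text{if $a$ is in a low class,}\\
+\infty&\text{if $a$ is in a high class,}\\
\rho_j(\Gamma)&\text{if $a$ is in a free class $\Gamma$.}
\end{cases}
\end{equation}

\emph{Step 3: separating the variables.} Fix $t'$. Give variable $i$ the parameter $u_i^t-v^{t'}$, give variable $j$ the parameter $v^{t'}$, and keep $\omega^t$ and the other $u_l^t$. This defines a tensor in $\Ecal_n$. Letting $t\to\infty$, we find that
\[
q^{t'}(x)=\sum_aQ_a(x')\,e^{v^{t'}(a)(x_j-x_i)}
\]
lies in $\Ebar_n$, where $x'$ is $x$ with $x_j$ omitted. The states with $Q_a=0$ have dropped out, so we need no control of $v^{t'}$ on them. Now let $t'\to\infty$, and use \eqref{classsum} and \eqref{vlimit} on each class.

A free class contributes, in the limit,
\[
\sum_{b\in\Gamma}P_b'(x')\,e^{\rho_j(\Gamma)(x_j-x_i)}=\sum_{b\in\Gamma}P_b(x).
\]
In a low class, each $P'_b$ vanishes unless $x_i=0$. By \eqref{classsum} and non-negativity, so does each $Q_a$. For $x_i=0$, the exponential factor tends to $\mathbf 1[x_j=0]$. The class therefore contributes $\sum_{b\in\Gamma}P'_b(x')\mathbf 1[x_j=0]=\sum_{b\in\Gamma}P_b(x)$. High classes are symmetric. Hence $q^{t'}\to p$, and $p\in\Ebar_n$.
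\end{proof}

In particular, a containment between two models for all $n$ can be checked at a single value of $n$.

\begin{corollary}
Let $\Ecal'_n$ be a second family of the form \eqref{model}, and let $h$ be the number that Theorem~\ref{general} assigns to $\Ecal_n$. If $\Ecal'_h\subseteq\Ebar_h$, then $\Ecal'_n\subseteq\Ebar_n$ for all $n$.
\end{corollary}

\begin{proof}
The diagonal slices of dimension $h$ of a tensor in $\Ecal_n'$ lie in $\Ecal'_h$.
\end{proof}

\subsection{The model itself}

\begin{proof}[Proof of Theorem~\ref{main}]
For the closure, apply Theorem~\ref{general} with $K=2^m$ and $d=m+1$.

For the model itself, multiplying out the $m$ factors shows that $\RBM_{n,m}$ consists of the tensors
\[
p(x)=\sum_{y\in\{0,1\}^m}Q_y(x),\qquad Q_y(x)=\prod_{l=1}^n\theta_{l,x_l}(y),
\]
where each $\theta_{l,0}$ and $\theta_{l,1}$ is a non-negative tensor of rank at most one on $\{0,1\}^m$. Such tensors are closed under entrywise products, so diagonal slices preserve the model.

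We repeat Steps 1 and 2 with these exact decompositions. The type of variable $l$ is now the pair of supports of $\theta_{l,0}$ and $\theta_{l,1}$. It determines which non-zero terms are low, high or free at $l$. Each support is empty or a face of the cube, so there are at most $(3^m+1)^2$ types. In place of \eqref{fact}, we use that $\log(\theta_{l,1}/\theta_{l,0})$ agrees with an affine function wherever both tensors are positive. Taking
\[
h=(3^m+1)^4\big(18(m+1)4^m+2\big),
\]
we obtain $i,j,l_0$, parameters $\theta$ for $p'$, and classes satisfying \eqref{classsum}. Combining the affine functions for $l\in B$ with the coefficients $\lambda_l$ gives an affine function $v$ that equals $\rho_j(\Gamma)$ on the states of each free class $\Gamma$.

Replace $\theta_{i,1}$ by $e^{-v}\theta_{i,1}$, and set
\[
\theta_{j,0}=\mathbf 1[\theta_{l_0,0}>0],\qquad \theta_{j,1}=e^{v}\,\mathbf 1[\theta_{l_0,1}>0].
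\]
These are non-negative of rank at most one. Zero terms stay zero. The other terms are multiplied by $e^{\rho_j(\Gamma)(x_j-x_i)}$ in a free class, by $\mathbf 1[x_j=0]$ in a low class, and by $\mathbf 1[x_j=1]$ in a high class. For the last two cases we use again that the terms are supported on $x_i=0$ and $x_i=1$, respectively. As in Step 3, the new terms sum to $p$. Hence $p\in\RBM_{n,m}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{degree}]
By the Tarski--Seidenberg theorem, $\RBM_{h,m}$ and its closure are each given by a finite Boolean combination of polynomial inequalities in $2^h$ unknowns. Impose it on every diagonal slice.
\end{proof}

Ordinary slices, which only fix variables, would not be enough.

\begin{example}
Given $m,h\geq1$ and large $n$, let $p$ be uniform on $2^m+1$ points at mutual Hamming distance greater than $h$. Every ordinary slice of dimension $h$ has at most one non-zero entry, so it lies in the model. But $p$ has non-negative rank $2^m+1$, so $p\notin\overline{\RBM_{n,m}}$.
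\end{example}

\section{Connection to threshold functions}\label{s:threshold}

Linear threshold codes occur as supports of distributions in $\overline{\RBM_{n,m}}$, see \cite{MM1}. We choose a code on which the model imposes exactly one equation, and this equation involves every codeword.

Let $m\geq5$. For each threshold function on $\{0,1\}^m$ that depends on at most $m-2$ inputs, choose a representation $\mathbf 1[\ell>0]$ with $\ell$ affine and nowhere zero on the cube. Let $\Lambda$ be the finite set obtained by closing these $\ell$ under all flips $y_r\mapsto1-y_r$. Put $n=|\Lambda|$, and define $c(y)\in\{0,1\}^n$ by $c_\ell(y)=\mathbf 1[\ell(y)>0]$. Both $y_r$ and $1-y_r$ occur as coordinates, so distinct $y$ give codewords at distance at least two. Let $p_w$ have the entry $w(y)$ at $c(y)$, and zeros elsewhere.

\begin{proposition}\label{code}
For strictly positive $w$, we have $p_w\in\overline{\RBM_{n,m}}$ if and only if
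\begin{equation}\label{parity}
\prod_{y\text{ even}}w(y)=\prod_{y\text{ odd}}w(y).
\end{equation}
\end{proposition}

\begin{proof}
Equation \eqref{parity} says that $\log w$ is a multilinear polynomial of degree at most $m-1$. Suppose it holds. Monomials of degree at most $m-2$ are among the $c_\ell$, so $\log w=\sum_\ell c_\ell v_\ell$ with each $v_\ell$ affine. In \eqref{model}, take
\[
u^t_\ell=t\ell+v_\ell,\qquad \omega^t=-t\sum_{\ell\in\Lambda}\max(\ell,0).
\]
The function $\omega^t$ is invariant under flips, hence constant. Term $y$ equals $w(y)$ at $c(y)$ and tends to zero elsewhere. So $p_w$ is in the closure.

Conversely, take a limit decomposition of $p_w$. The support of each non-zero term is a subcube contained in the code, hence a single point. There are $2^m$ terms and $2^m$ codewords. So term $y$ is supported at $c(\sigma y)$, for a permutation $\sigma$ of $\{0,1\}^m$. For large $t$ we have $c_\ell(\sigma y)=\mathbf 1[u_\ell^t(y)>0]$, so every $c_\ell\circ\sigma$ is a threshold function.

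We claim that $\sigma$ is affine. Let $y^1,\dots,y^4$ be the vertices of a two-dimensional face, with $y^1+y^4=y^2+y^3$. No threshold function separates the pair $\{y^1,y^4\}$ from $\{y^2,y^3\}$. Suppose that $\sigma y^1+\sigma y^4$ and $\sigma y^2+\sigma y^3$ differ in some coordinate. That coordinate cannot separate the two pairs, so it singles out one point, say $\sigma y^1$. Let $z_1$ be the corresponding literal that is true only at this point of the four. Let $z_2$ and $z_3$ be literals that are true at $\sigma y^4$ and false at $\sigma y^2$ and $\sigma y^3$, respectively. Then $\mathbf 1[2z_1+z_2+z_3\geq2]$ is one of the $c_\ell$, and it separates the images of the two pairs. This contradiction proves the claim.

Since $\sigma$ is onto, its inverse is affine too. Hence
\[
\log w(y)=\lim_{t\to\infty}\Big(\omega^t(\sigma^{-1}y)+\sum_\ell c_\ell(y)\,u^t_\ell(\sigma^{-1}y)\Big)
\]
is a limit of polynomials of degree at most $m-1$, and \eqref{parity} holds.
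\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $T$ be the number of threshold functions of $m-2$ inputs. Zuev \cite{Zuev} showed that $\log_2T=(1-o(1))m^2$. Suppose $h+2<T$. Let $w(0)=2$, and $w(y)=1$ otherwise. Then $p_w\notin\overline{\RBM_{n,m}}$ by Proposition~\ref{code}.

Consider a diagonal slice $p_w\circ\varphi$ of dimension $h$. Let $Y$ be the set of $y$ for which $c(y)$ is in the image of $\varphi$. The functions $c_\ell$ have at most $h+2$ distinct restrictions to $Y$. Distinct functions of the first $m-2$ inputs remain distinct on each parity class. So $Y$ omits both an even point and an odd point.

Keep $w$ on $Y$, give the omitted even points a common weight $\alpha>0$, and solve \eqref{parity} for a common weight $\beta$ of the omitted odd points. As $\alpha\to0$, also $\beta\to0$. Thus $p_{w\mathbf 1_Y}\in\overline{\RBM_{n,m}}$, and $p_w\circ\varphi=p_{w\mathbf 1_Y}\circ\varphi$ lies in $\overline{\RBM_{h,m}}$. So slices of dimension $h$ do not suffice.
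\end{proof}

\section{The distance to the mixture model}\label{s:distance}

We prove Theorem~\ref{stable}. We first split $p$ into as many well-separated pieces as possible. In each piece, all but boundedly many variables turn out to be nearly independent. The proof works for variables with arbitrary finite state spaces. In this section, implied constants depend only on $k$.

We use the following result of Harrow and Montanaro \cite[Theorem 1 and Lemma 2]{HM}. Let $\psi$ be a tensor of Euclidean norm one, and let $\beta$ be its largest absolute inner product with a tensor product of complex unit vectors. For a set $A$ of factors, take the sum of the fourth powers of the singular values of the flattening $A|A^c$ of $\psi$. The average of this sum over all $A$ is at most $1-\frac{11}{512}(1-\beta^2)$.

\begin{lemma}\label{product}
Suppose that for every set $A$ of variables, a distribution $\nu$ is within distance $\varepsilon$ of an $\{A,A^c\}$-product. Then $\nu$ is within distance $20\sqrt\varepsilon$ of a product distribution.
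\end{lemma}

\begin{proof}
We may assume $\varepsilon\leq1$. Put $\psi=\sqrt\nu$, entrywise. Since $\sqrt{ab}\geq\min(a,b)$, every flattening of $\psi$ has a singular value that is at least $1-\varepsilon/2$. The average above is therefore at least $1-2\varepsilon$, which gives $1-\beta^2\leq94\varepsilon$. Taking absolute values, we may assume that a maximizing product $\phi$ is non-negative. Its entrywise square is a product distribution, and $\|\nu-\phi^2\|\leq\|\psi-\phi\|_2\|\psi+\phi\|_2=2\sqrt{1-\beta^2}$.
\end{proof}

\subsection{A maximal splitting}

For $1\leq r\leq k+1$ set $D_r=4k^2(k+2-r)$, and put
\[
N=kD_1,\qquad H_0=kN+1,\qquad H=H_0(N+1).
\]
Let $\delta\geq\delta_H(p)$ be positive, and put
\[
\theta=\delta^{1/(2k)},\qquad\gamma=k6^{2k}\theta,\qquad \tau_{k+1}=\theta,\qquad\tau_r=(N+1)\tau_{r+1}+4k\theta .
\]
These last quantities are all $O(\theta)$. We must show that $\dist(p,\Mcal_{n,k})=O(\sqrt\theta)$, so we may assume $k\gamma<1$.

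An \emph{$r$-splitting} consists of a partition $\Pi$ with at most $H_0$ blocks, a mixture $q=\sum_aw_aP_a$ of at most $k$ $\Pi$-products with $\|p-q\|\leq\delta$, and disjoint groups $G_1,\dots,G_r$ of its terms, such that
\begin{enumerate}
\item[(i)] $d_{\tau_r}(P_a,P_b)\geq D_r$ whenever $a$ and $b$ lie in different groups;
\item[(ii)] each group has total weight greater than $(k+1-r)\gamma$;
\item[(iii)] the ungrouped terms have total weight at most $(r-1)\gamma$.
\end{enumerate}
The trivial partition gives a $1$-splitting. There is no $(k+1)$-splitting, since groups are non-empty. Fix an $r$-splitting with $r$ maximal, and let $q_c=\sum_{a\in G_c}w_aP_a$. Then $\|p-\sum_cq_c\|=O(\theta)$.

\begin{lemma}\label{refine}
Let $\Pi'$ be obtained by cutting each block of $\Pi$ into at most $N+1$ parts. Then there are non-negative combinations $g_1,\dots,g_r$ of $\Pi'$-products, with at most $k$ terms and weight at most one in total, such that $\|g_c-q_c\|=O(\theta)$. Moreover, outside a set of fewer than $N$ blocks of $\Pi'$, any two products occurring in the same $g_c$ have marginals within distance $O(\theta)$ on each block.
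\end{lemma}

\begin{proof}
Since $|\Pi'|\leq H$, some $q'\in\Mcal_k(\Pi')$ satisfies $\|p-q'\|\leq\delta$. Regard its terms as $\Pi$-products, and apply Corollary~\ref{classes} to $q-q'$ with $\tau=\theta$. The norms of the class sums add up to at most $2k(6/\theta)^{2k-1}\cdot2\delta\leq\gamma$. Outside a set $E$ of fewer than $4k^2$ blocks, terms in one class have marginals within distance $2k\theta$. By (i), no class meets two of the groups $G_c$.

Let $G'_c$ consist of the terms of $q'$ in classes that meet $G_c$. Up to an error of norm $\gamma$, their sum is $q_c$ plus some ungrouped terms of $q$. So this sum is within distance $r\gamma$ of $q_c$, and its weight exceeds $(k-r)\gamma$. Likewise, the terms of $q'$ outside all the $G_c'$ have total weight at most $r\gamma$.

Take two terms from different sets $G'_c$. On at least $D_r-4k^2=D_{r+1}$ blocks of $\Pi$, their marginals are more than $\tau_r-4k\theta=(N+1)\tau_{r+1}$ apart. The distance between two product distributions is at most the sum of the distances between their factors. So each of these blocks has a part on which the marginals are more than $\tau_{r+1}$ apart. Thus the two terms satisfy $d_{\tau_{r+1}}\geq D_{r+1}$ with respect to $\Pi'$.

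Within $G'_c$, join two terms if $d_{\tau_{r+1}}<D_{r+1}$ with respect to $\Pi'$. Suppose two connected components have weight greater than $(k-r)\gamma$. Separating one of them from the rest of $G_c'$ gives $r+1$ groups that satisfy (i)--(iii) with $r+1$ in place of $r$. For each pair of terms in different groups, keep $D_{r+1}$ blocks witnessing (i), and merge all other blocks into one. At most $H_0$ blocks remain. This is an $(r+1)$-splitting, a contradiction.

Let $g_c$ be the sum over the heaviest component of $G_c'$. The other components have total weight at most $k^2\gamma$, so $\|g_c-q_c\|=O(\theta)$. A spanning forest of the chosen components has fewer than $k$ edges. For each edge, exclude the fewer than $D_1$ blocks counted by $d_{\tau_{r+1}}$. On all remaining blocks, the marginals within one component are at most $k\tau_{r+1}$ apart.
\end{proof}

\subsection{Isolating the dependent variables}

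For a non-negative tensor $g$ and a set $A$ of variables, let
\[
f_g(A)=\min_\mu\|g-\mu\otimes g_{A^c}\|,
\]
where $\mu$ ranges over distributions of the variables in $A$. The map $g\mapsto\mu\otimes g_{A^c}$ is linear of norm one. Hence $|f_g(A)-f_{g'}(A)|\leq2\|g-g'\|$. Composing two such maps shows that $f_g(A\cup A')\leq f_g(A)+f_g(A')$ for disjoint $A$ and $A'$.

\begin{proof}[Proof of Theorem~\ref{stable}]
The first inequality holds because $\Mcal_{n,k}\subseteq\Mcal_k(\Pi)$ for every $\Pi$. For the second, put $f=\sum_cf_{q_c}$. We claim that for some $\eta=O(\theta)$,
\begin{equation}\label{few}
\text{among any $N$ disjoint sets of variables, one satisfies $f\leq\eta$.}
\end{equation}
Indeed, refine $\Pi$ by the given sets and apply Lemma~\ref{refine}. One of the sets, say $A$, contains no excluded block. It is a union of at most $H_0$ blocks of $\Pi'$, so the products in $g_c$ have marginals on $A$ within distance $O(\theta)$ of each other. Hence $f_{g_c}(A)=O(\theta)$, and so $f_{q_c}(A)=O(\theta)$, for every $c$.

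Let $J=\{i:f(\{i\})>\eta\}$. By \eqref{few}, $|J|<N$. Take any $A\subseteq J^c$, order its elements, and repeatedly remove the shortest initial segment with $f>\eta$. By subadditivity, each segment has $f\leq2\eta$. By \eqref{few}, there are fewer than $N$ segments, and the remainder has $f\leq\eta$. Therefore
\begin{equation}\label{allsets}
f(A)\leq2N\eta\qquad\text{for all }A\subseteq J^c .
\end{equation}

Apply Lemma~\ref{product} to the normalized marginal of $q_c$ on $J^c$, with $\varepsilon=2N\eta/\|q_c\|$. Since $\|q_c\|\leq1$, we get a product distribution $\nu_c$ on $J^c$ such that $(q_c)_{J^c}$ is within distance $O(\sqrt\theta)$ of $\|q_c\|\,\nu_c$. Together with \eqref{allsets} for $A=J^c$, this gives
\[
\|q_c-(q_c)_J\otimes\nu_c\|=O(\sqrt\theta).
\]

Finally, apply Lemma~\ref{refine} to the refinement of $\Pi$ in which the elements of $J$ become singletons. The resulting tensor $\sum_c(g_c)_J\otimes\nu_c$ has non-negative rank at most $k$, and it is within distance $O(\sqrt\theta)$ of $p$. Normalizing it at most doubles the distance.
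\end{proof}

\section{Binomial inequalities}\label{s:binomial}

We call two non-negative tensors \emph{$\eta$-close} if each is at most $e^\eta$ times the other, entrywise. The next lemma passes from diagonal slices to partitions.

\begin{lemma}\label{grids}
For all $k$, $H$ and $0<\eta\leq1/H$ there is an $h$ with the following property. Let $p$ be a strictly positive distribution, each of whose diagonal slices of dimension $h$ is $\eta$-close to a tensor in $\Mcal_{h,k}$. Then $\delta_H(p)=O(H\eta)$, with an absolute constant.
\end{lemma}

\begin{proof}
Let $r=\lceil k/\eta\rceil^k$ and $h=(H+1)2^{(r+1)^2}$. Given a partition, choose $t_B$ states of each block $B$, and call the product of these sets a \emph{grid}. Identifying variables of $B$ that agree on all the chosen states places the grid in a diagonal slice of dimension $\sum_B2^{t_B}$. If this number is at most $h$, then the restriction of $p$ to the grid is $\eta$-close to a tensor of non-negative rank at most $k$. This remains true after rescaling the states of each block by positive weights. Fix $\Pi$ with at most $H$ blocks.

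Let $B\in\Pi$. We claim that there are no $r+1$ conditional distributions $p(\cdot\,|\,x_B)$ at mutual distance greater than $9\eta$. Otherwise, take them as the rows of a matrix. The row sums and the pairwise distances are sums over columns. By Carath\'eodory's theorem, some positively reweighted set of at most $(r+1)^2$ columns preserves all these numbers.

The new matrix is a rescaled grid. So each row is within distance $2\eta$ of the cone spanned by $k$ fixed probability vectors, and hence within distance $4\eta$ of their convex hull. That hull is covered by $r$ sets of diameter at most $\eta$. Two rows are therefore at most $9\eta$ apart, which proves the claim.

It follows that the states of $B$ fall into at most $r$ cells, within which the conditionals are at most $18\eta$ apart. Let $\kappa_B(x_B)$ be the probability of $x_B$ given its cell, and let $\bar p$ be the joint distribution of the cells of all blocks. Resampling $x_B$ within its cell according to $\kappa_B$ is a linear map of norm one that moves $p$ by at most $18\eta$. Resampling all blocks gives
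\[
\tilde p(x)=\bar p(\text{cells of }x)\prod_B\kappa_B(x_B),\qquad\|p-\tilde p\|\leq18H\eta .
\]

Now draw one representative from each cell of each block, independently, according to $\kappa_B$. Let $T$ be the restriction of $p(x)/\prod_B\kappa_B(x_B)$ to the resulting grid, indexed by cells. The expectation of $\|T-\bar p\|$ is $\|p-\tilde p\|$, so some draw has $\|T-\bar p\|\leq18H\eta$. As $T$ is a rescaled grid, $\bar p$ is within distance $O(H\eta)$ of a tensor of non-negative rank at most $k$.

The map that sends $\bar p$ to $\tilde p$ preserves norms, and it sends non-negative rank one tensors to multiples of $\Pi$-products. After normalizing, we get $\dist(p,\Mcal_k(\Pi))=O(H\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{binomial}]
By Theorem~\ref{stable}, we can choose $\eta$ and $h$ so that the hypothesis of Lemma~\ref{grids} implies $\dist(p,\Mcal_{n,k})\leq\varepsilon$. It remains to find binomial conditions that hold on the positive part of $\Mcal_{h,k}$ and force $\eta$-closeness to it.

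For $t\in\RR^k$, write
\[
S(t)=\log\sum_ae^{t_a}=\max_\pi\Big(\pi\cdot t-\sum_a\pi_a\log\pi_a\Big),
\]
where $\pi$ ranges over probability vectors. Let $S_M$ be the maximum over those $\pi$ with entries in $\frac1M\mathbb Z$. Round the optimal $\pi$ down, and move the excess to a coordinate where $t$ is largest. This does not decrease $\pi\cdot t$, and it moves $\pi$ by at most $2k/M$. Entropy is uniformly continuous, so for large $M$ we have $S-\eta\leq S_M\leq S$ on all of $\RR^k$.

Let $U$ be the set of $l\in\RR^{2^h}$ for which some affine map $t\colon\RR^h\to\RR^k$ satisfies
\[
S_M(t(z))\leq l_z\leq S_M(t(z))+\eta\qquad\text{for all }z\in\{0,1\}^h .
\]
Fixing a maximizing $\pi$ at each $z$ and eliminating the coefficients of $t$ shows that $U$ is a finite union of closed polyhedra with rational normal vectors. Their exponentials are defined by finite systems of binomial inequalities.

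The set $U$ contains every vector $(S(t(z)))_z$. Being closed, it contains the logarithm of every positive tensor in $\Mcal_{h,k}$. Conversely, each $l\in U$ satisfies $|l_z-S(t(z))|\leq\eta$ for some $t$ and all $z$, so $e^l$ is $\eta$-close to a tensor in $\Mcal_{h,k}$.
\end{proof}

\section{Outlook}\label{s:outlook}

For each $m$, Theorem~\ref{main} reduces the implicit description of all the models $\RBM_{n,m}$ to one quantifier elimination. We have not carried out that elimination, and our values of $h$ are too large for it to be practical. It would be useful to know the least $h$ for $m=2$. Our descriptions concern the statistical model and its Euclidean closure. We make no claim about the equations of its Zariski closure.

Theorems~\ref{stable} and~\ref{binomial} are proved for mixtures only. We do not know the best exponent in Theorem~\ref{stable}, or whether Theorem~\ref{binomial} holds for $\RBM_{n,m}$ with $m\geq2$. The difficulty is that the mixture weights of an RBM are tied to the parameters of all $n$ observed variables. The proof of Theorem~\ref{general} preserves this relation exactly, but gives no control of it under perturbation.

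\end{document}
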